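# Forecasting Gaussian Dynamic Panels Nearly as Well as the Best Predictor in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster observes $N$ units for $T$ periods and has $M$ candidate predictors, each an arbitrary function of a unit's own quasi-differenced history and covariates. We construct a forecast whose total squared error exceeds that of the candidate that turns out best by at most a multiple of $\log M\,\log n\,(\log\log n)^2$, where $n=N/\log M$ is large, plus a term due to estimating the common coefficients. This rate is minimax, including the iterated logarithm. The model is a linear dynamic panel with Gaussian shocks, unknown unit-specific variances between known positive bounds, bounded leverage, and more periods than heterogeneous coefficients. The distribution of these coefficients, their dependence on covariates, and the number of covariates are unrestricted. The candidates may be discontinuous and misspecified. The construction rests on a finite-difference version of Stein's identity that applies to every bounded measurable function.

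JEL CLASSIFICATION: C11, C14, C23, C52, C53

KEY WORDS: Compound Decisions, Empirical Bayes, Forecast Combination, Minimax Regret, Panel Data, Ratio Optimality

## 1 Introduction

This paper asks how well one can choose among forecasts for many short time series before any forecast error has been observed. A predictor that uses all $T$ observations of a unit cannot be validated on past data, because no outcome has yet followed a history of that length. Holding out the last period evaluates a different predictor, and when $T$ is small the difference does not vanish as the cross section grows.

We work with the model

$$Y_{it}=\lambda_i'W_{it-1}+\theta'X_{it-1}+\sigma_iV_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T+1.\tag{1}$$

The coefficients $\lambda_i$ and scales $\sigma_i$ are specific to unit $i$, the vector $\theta$ is common, and the shocks $V_{it}$ are standard normal. The regressors $X_{it-1}$ may include lags of the outcome. The task is to forecast $Y_{iT+1}$ under quadratic loss.

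Liu, Moon, and Schorfheide (2017), henceforth LMS, approach this task by estimating the correction that Tweedie's formula adds to the unit-by-unit estimate of $\lambda_i$. For the homoskedastic autoregression with a heterogeneous intercept, they prove that a kernel estimate of the correction asymptotically attains the risk of an oracle who knows the correlated random effects distribution. Their analysis leaves two difficulties. In the general model the distribution of $\lambda_i$ depends on a long vector $H_i$ of initial conditions and covariates, and, as they note, kernel estimation then faces a curse of dimensionality. One must therefore impose structure, but it is unclear which. Their parametric correction wins in one simulation design, their nonparametric correction wins in another, and pooled least squares is hard to beat in their bank data. These rankings become known only after the outcomes are in.

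We show that the forecaster need not wait. Our benchmark is the best member, judged in hindsight, of any given list of predictors. The list may contain Tweedie corrections, pooled regressions, regression trees, or neural networks.

The paper has three results. First, we construct a forecast whose loss, summed over all $N$ units, exceeds the smallest loss among $M$ candidates by at most a multiple of

$$\log M\cdot\log n\cdot(\log\log n)^2,\qquad n=\max\{N/\log M,\,e^2\},\tag{2}$$

plus a term due to the estimation of $\theta$. The bound holds in finite samples, both in expectation and with high probability for the realized forecast errors. It needs Gaussian shocks, known positive bounds on the $\sigma_i$, bounded leverage, and one period more than there are heterogeneous coefficients. It needs no assumption on the $\lambda_i$ and no smoothness of the candidates, and its constant does not depend on the dimension of $H_i$. For comparison, the optimal rate for aggregating $M$ bounded regression functions from *observed* outcomes is $\log M$ on this scale (Tsybakov, 2003).

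Second, we prove that (2) cannot be improved by more than a constant when $n$ is large. This is so even in the basic autoregression with known common parameters and with the oracle among the candidates.

Third, under correlated random effects, and with lagged outcomes as the only predetermined regressors, we bound the regret relative to the oracle by an approximation error plus a complexity term. This yields ratio optimality in the sense of LMS with heterogeneous slopes, covariates, and unknown variances. It applies to every fixed distribution, subject to moment conditions, under which either the oracle is uncertain about the conditional mean or $\lambda_i$ is affine in $H_i$.

The construction starts from Stein's (1981) unbiased risk estimate, which involves the derivative of the predictor. We replace the derivative by a weighted sum of finite differences. The weights make the bias exponentially small for every bounded function. They also make the variance small whenever the two predictors being compared are close under the distribution of the data, whatever that distribution is. The second property is what delivers a logarithmic bound in place of one of order $\sqrt N$.

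Our work relates to several literatures. Brown and Greenshtein (2009) and Jiang and Zhang (2009) prove ratio optimality for normal means without covariates. Gu and Koenker (2017) and Song, Lee, and Ng (2026) use nonparametric maximum likelihood in panels. Ignatiadis and Wager (2019) and Chen (2026) obtain regret rates with covariates when these shift or rescale the prior. Ignatiadis, Saha, Sun, and Muralidharan (2023) allow arbitrary regression methods and non-Gaussian noise, at the cost of holding out one observation per unit.

The closest papers choose a rule by minimizing an estimate of its risk, as in Xie, Kou, and Brown (2012). Ghosh, Ignatiadis, Koehler, and Lee (2025) obtain fast rates with known variances for two classes: posterior means in a correctly specified model without covariates, and rules derived from Gaussian working priors. For general classes of absolutely continuous rules they give uniform convergence bounds, an approach that typically yields $N^{-1/2}$ per unit (see also Barbehenn and Zhao, 2023). Chen, Lei, Sudijono, Sun, and Xie (2025) smooth threshold rules with the sinc kernel to estimate the welfare of selection decisions. The idea of accepting an exponentially small bias in Stein's identity appears in their paper. Their general regret bound is $N^{-1/2}$ per unit up to logarithms. Finite differences and added noise are used for risk estimation by Ramani, Blu, and Unser (2008) and Oliveira, Lei, and Tibshirani (2024). Leung and Barron (2006) and Dalalyan and Salmon (2012) aggregate affine estimators. We know of no earlier logarithmic bound for arbitrary unit-level rules, even for normal means with known variance.

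We borrow several tools. The differences are a damped form of the differentiation formula of Boas (1937). The treatment of unknown variances integrates the chi-square identity of Efron and Morris (1976). The combination step is a variant of the star, $Q$-aggregation, and midpoint estimators of Audibert (2007), Dai, Rigollet, and Zhang (2012), and Kanade, Rebeschini, and Vaškevičius (2024), analyzed with the offset argument of Liang, Rakhlin, and Sridharan (2015). A factor of the form $\log n(\log\log n)^2$ occurs in Chen and Wu's (2026) upper bound on regret in terms of Hellinger distance for sub-Gaussian priors. Like their work, our lower bound rests on weighted polynomial inequalities, here of the kind studied by Nevai and Totik (1986).

Section 2 states the model and Section 3 the decision problem. Section 4 constructs the forecast, Section 5 presents the optimality results, and Section 6 concludes. All proofs are in the Appendix.

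## 2 A Dynamic Panel Model with Unrestricted Heterogeneity

Let $\lambda_i\in\mathbb R^{k_w}$ and $\theta\in\mathbb R^{k_x}$. The observed conditioning variable $H_i$ contains $W_{i0},\dots,W_{iT}$, the initial conditions, the strictly exogenous regressors, and any other characteristics of the unit. It takes values in an arbitrary measurable space. Write $W_i=[W_{i0},\dots,W_{iT-1}]'$ and define the leverage of the forecast by

$$\ell_i=W_{iT}'(W_i'W_i)^{-1}W_{iT}.$$

**Assumption 2.1.**

(i) There is a filtration $(\mathcal F_t)$ such that all $(\lambda_i,\sigma_i,H_i)$ are $\mathcal F_0$-measurable and all $X_{it}$ and $V_{it}$ are $\mathcal F_t$-measurable. For $t=1,\dots,T+1$, the vector $(V_{1t},\dots,V_{Nt})$ is $N(0,I_N)$ and independent of $\mathcal F_{t-1}$.

(ii) $k=T-k_w\ge1$, each $W_i$ has rank $k_w$, and $0<\ell_i\le\bar\ell$ for a known constant $\bar\ell$.

(iii) $1\le\sigma_i\le\bar\sigma$ for a known constant $\bar\sigma$.

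Part (i) covers fixed effects and correlated random effects, with any dependence across units. It leaves feedback unrestricted: $X_{it}$ may respond to $\lambda_i$ and to the current and past outcomes of all units. In a stress test, $W_{iT}$ is the hypothetical scenario, and part (ii) limits how far it lies from the sample. In part (iii), any known positive lower bound can be made equal to one by a change of units.

We call the special case $Y_{it}=\lambda_i+\rho Y_{it-1}+V_{it}$, with $H_i=Y_{i0}$, the *basic model*. There $\ell_i=1/T$.

## 3 Decision-Theoretic Framework

### 3.1 Compound Loss

Let $\mu_i=\lambda_i'W_{iT}+\theta'X_{iT}$. For a vector $\widehat Y$ of forecasts made in period $T$, define

$$L(\widehat Y)=\sum_{i=1}^N(\widehat Y_i-\mu_i)^2,\qquad L^+(\widehat Y)=\sum_{i=1}^N(\widehat Y_i-Y_{iT+1})^2 .$$

The realized loss $L^+$ is observed in period $T+1$. Its expectation is the compound risk of LMS, and it differs from $\mathbb E[L]$ by $\sum_i\mathbb E[\sigma_i^2]$, which no forecast can affect.

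### 3.2 Candidate Predictors

For $\vartheta\in\mathbb R^{k_x}$, let $\tilde y_i(\vartheta)\in\mathbb R^T$ stack the quasi-differences $Y_{it}-\vartheta'X_{it-1}$, $t=1,\dots,T$. Let $\hat\theta$ be any estimator computed from the sample, rounded to the grid $N^{-1/2}\mathbb Z^{k_x}$. We measure its error by

$$\Gamma=N|\hat\theta-\theta|^2+\sum_{i=1}^N\sum_{t=0}^T\big((\hat\theta-\theta)'X_{it}\big)^2 .$$

If $\hat\theta$ is $\sqrt N$-consistent and the regressors have bounded second moments, then $\Gamma=O_p(1)$.

**Definition 3.1.** A *candidate* is a forecast of the form

$$\widehat Y_i^{\,j}=\hat\theta'X_{iT}+f_j\big(\hat\theta,\tilde y_i(\hat\theta),H_i\big),$$

where $f_j$ is a given measurable real function. A *dictionary* is a finite or countable list of candidates with weights $w_j>0$, $\sum_jw_j\le1$.

The posterior mean forecast under any correlated random effects distribution, evaluated at $\hat\theta$, has this form. If $X_{it}$ consists of the unit's current and past outcomes and components of $H_i$, then $Y_{i1},\dots,Y_{iT}$ can be recovered recursively from $(\vartheta,\tilde y_i(\vartheta),H_i)$. In that case *every* measurable function of $\mathcal Y_i=(Y_{i1},\dots,Y_{iT},H_i)$ is a candidate, and it need not involve $\hat\theta$. Candidates fitted on an independent group of units are covered by conditioning on that group.

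## 4 Construction of the Forecast

Define the unit vector $v_i=\ell_i^{-1/2}W_i(W_i'W_i)^{-1}W_{iT}$. The least squares estimate of $\lambda_i'W_{iT}$ from a path $y$ is $\sqrt{\ell_i}\,v_i'y$. Every candidate can thus be written as the plug-in forecast plus a correction $b$:

$$\hat\theta'X_{iT}+\sqrt{\ell_i}\,\big(v_i'y+b(y)\big),\qquad y=\tilde y_i(\hat\theta).\tag{3}$$

We suppress the arguments $\hat\theta$ and $H_i$ of $b$. If $\hat\theta=\theta$, the loss for unit $i$ is $\ell_i(b^2+2\varepsilon_ib+\varepsilon_i^2)$, where $\varepsilon_i=v_i'(y-W_i\lambda_i)\sim N(0,\sigma_i^2)$. To compare candidates we need an observable substitute for $\varepsilon_ib$. Stein's identity suggests $\sigma_i^2$ times the derivative of $b$ in the direction $v_i$. Section 4.1 replaces the derivative and Section 4.2 replaces $\sigma_i^2$.

### 4.1 Stein's Identity Without Derivatives

Fix a tuning parameter $r\ge2$ and set

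$$\Omega=r\big(1+\log(2r^2)\big),\qquad\delta=e^{-r^2/2}.$$

Let $\zeta$ have density proportional to $\exp(-\cosh z)$, and let $\chi(u)=\mathbb E[\cos(u\zeta)]$. For a bounded function $g$ on $\mathbb R$, define

$$Dg(x)=\sum_{m\in\mathbb Z}a_m\,g(x+u_m),\qquad u_m=\frac{(2m+1)\pi}{2\Omega},\qquad a_m=\frac{4\Omega}{\pi^2}\frac{(-1)^m}{(2m+1)^2}\,\chi(ru_m).\tag{4}$$

The terms $m=0$ and $m=-1$ form a multiple of an ordinary central difference. The remaining terms, whose weights decay geometrically, remove almost all of its bias.

**Lemma 4.1.** *Let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma\ge1$, and let $g$ be measurable with $|g|\le B$. Then $|Dg|\le\Omega B$ and, for an absolute constant $C$,*

$$\big|\mathbb E[Dg(\varepsilon)]-\sigma^{-2}\,\mathbb E[\varepsilon g(\varepsilon)]\big|\le C\Omega B\delta,\tag{5}$$

$$\mathbb E\big[(Dg(\varepsilon))^2\big]\le C\Omega^2\big(\mathbb E[g(\varepsilon)^2]+B^2\delta\big).\tag{6}$$

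Since $D$ commutes with translations, these bounds hold wherever the normal distribution is centered. This is why no assumption on $\lambda_i$ is needed. The derivative satisfies no inequality like (6), since a small function can have a large slope.

### 4.2 Unknown Variances

Let $e\in\mathbb R^k$ be a vector of residuals. Multiplying by the usual variance estimate $|e|^2/k$ would introduce a bias, because the candidate may itself depend on $e$. We use instead

$$\mathcal Kh(e)=|e|^2\int_0^1h(se)\,s^{k-1}\,ds .$$

**Lemma 4.2.** *Let $e\sim N(0,\sigma^2I_k)$ with $k\ge1$, and let $h$ be bounded and measurable. Then $\mathbb E[\mathcal Kh(e)]=\sigma^2\mathbb E[h(e)]$. For every $q\ge2$,*

$$\mathbb E|\mathcal Kh(e)|^q\le(6\sigma^2q)^q\,\mathbb E|h(e)|^q .$$

For $y\in\mathbb R^T$, let $e=y-W_i(W_i'W_i)^{-1}W_i'y$, which lies in a subspace of dimension $k$. Combining the two operators gives our substitute for $\varepsilon_ib$:

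$$\mathcal S_ib(y)=|e|^2\int_0^1\sum_{m\in\mathbb Z}a_m\,b\big(y-e+se+u_mv_i\big)\,s^{k-1}\,ds .\tag{7}$$

It requires only evaluations of the candidate at perturbed histories.

### 4.3 Combining the Candidates

Let $b_j^\circ$ be the correction of candidate $j$ in (3), and let $b_j$ be its truncation to $[-\bar\sigma r,\bar\sigma r]$. With all functions evaluated at $\tilde y_i=\tilde y_i(\hat\theta)$, define

$$\|b\|^2=\sum_{i=1}^N\ell_i\,b(\tilde y_i)^2,\qquad J(b)=\|b\|^2+2\sum_{i=1}^N\ell_i\,\mathcal S_ib(\tilde y_i).$$

For a constant $A>0$, put $K_j=J(b_j)+4A\log(1/w_j)$ and select

$$j_1=\operatorname*{argmin}_jK_j,\qquad j_2=\operatorname*{argmin}_j\Big\{K_j-\tfrac14\|b_j-b_{j_1}\|^2\Big\}.\tag{8}$$

The minima exist because $J(b_j)$ and $\|b_j\|$ are bounded in $j$ while, in an infinite dictionary, $w_j\to0$. Ties go to the smallest index.

**Our forecast $\widehat Y$ is (3) with the correction $\hat b=(b_{j_1}+b_{j_2})/2$.** The second selection favors a good candidate that disagrees with the first, since averaging gains most in that case. With equal weights, $A$ drops out of (8) and need not be chosen.

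## 5 Optimality

### 5.1 An Oracle Inequality

Let $\Delta_j=\sum_i(\widehat Y_i-\widehat Y_i^{\,j})^2$. The main result is the following.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds. There is a constant $C_0$, depending only on $\bar\sigma$, with the following property. For every dictionary, every $r\ge2$, and every $A\ge C_0\bar\ell\,\Omega^2$, the random variable*

$$\mathcal E=\sup_j\Big\{L(\widehat Y)-L(\widehat Y^{j})+\frac{\Delta_j}{80}-6A\log\frac1{w_j}\Big\}-A(N\delta+3k_x)-(2A+44)\Gamma$$

*satisfies $\mathbb E[\exp(\mathcal E/(2A))]\le1$. If $\theta$ is known and used in place of $\hat\theta$, the terms in $k_x$ and $\Gamma$ can be dropped.*

In particular, $\mathbb E[\mathcal E]\le0$ and $\mathbb P(\mathcal E>2Ax)\le e^{-x}$. To state the consequence for a finite list, write $\kappa_n=\log n\,(\log\log n)^2$.

**Corollary 5.2.** *Suppose that Assumption 2.1 holds. Take $M\ge2$ candidates with equal weights, $n=\max\{N/\log M,e^2\}$, and $r=\sqrt{2\log n}$. Then*

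$$\mathbb E\Big[L(\widehat Y)-\min_jL(\widehat Y^j)\Big]\le C\bar\ell\kappa_n\big(\log M+k_x+\mathbb E[\Gamma]\big)+44\,\mathbb E[\Gamma].$$

*For every $x>0$, with probability at least $1-2e^{-x}$,*

$$L^+(\widehat Y)-\min_jL^+(\widehat Y^j)\le C(1+\bar\ell\kappa_n)\big(\log M+k_x+\Gamma+x\big).$$

*The constant $C$ depends only on $\bar\sigma$. If $\theta$ is known, $k_x$ and $\Gamma$ can be dropped.*

The second inequality concerns the table of mean squared errors that a researcher would compile in period $T+1$. For fixed $M$ and $\Gamma=O_p(1)$, our forecast trails the winner of that table by at most $O_p(\kappa_N/N)$.

The results also apply to a group selected by a given function of $(\hat\theta,\tilde y_i(\hat\theta),H_i)$. One sets all corrections to zero outside the group, so that the other units cancel from the loss differences.

### 5.2 The Minimax Rate

Consider the basic model with known $\rho$ and $(\lambda_i,Y_{i0})$ i.i.d. from an unknown distribution. Define

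$$\mathcal R(N,M)=\sup_{\text{candidates}}\ \inf_{\widetilde Y}\ \sup_{\text{distributions}}\ \mathbb E\Big[L(\widetilde Y)-\min_{j\le M}L(\widehat Y^j)\Big].$$

The infimum is over all forecasts, which may use the whole panel and the list of candidates.

**Theorem 5.3.** *There are absolute constants $c,C,n_0>0$ such that, for all $T\ge2$, $M\ge2$, and $n=N/\log M\ge n_0$,*

$$\frac cT\,\log M\,\log n\,(\log\log n)^2\ \le\ \mathcal R(N,M)\ \le\ \frac CT\,\log M\,\log n\,(\log\log n)^2 .$$

*The lower bound holds over a finite family of distributions whose oracle forecasts are the candidates.*

In the distributions used for the lower bound, $Y_{i0}$ divides the units into about $\log M$ cells. Within each cell, the intercepts lie almost entirely in two clusters. The difficulty is to forecast the rare units whose estimated intercept falls between the clusters.

### 5.3 Ratio Optimality

We now return to the benchmark of LMS.

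**Assumption 5.4.** The vectors $(\lambda_i,\sigma_i,H_i)$ are i.i.d., with $H_i\in\mathbb R^{k_h}$. The regressors $X_{it}$ consist of the unit's current and past outcomes and components of $H_i$. Both $\mu_i$ and the vector $U_i$ that stacks $W_{iT}$, $W_{iT}\otimes H_i$, and $X_{iT}$ have finite second moments.

The oracle forecast is $F^*(\mathcal Y_i)=\mathbb E[\mu_i\mid\mathcal Y_i]$, and the regret is $\mathrm{Reg}_N=\mathbb E[L(\widehat Y)]-\mathbb E[L(F^*)]$. With all units selected, LMS call a forecast $\epsilon_0$-ratio optimal if

$$\frac{\mathrm{Reg}_N}{N\,\mathbb E\big[\mathbb V(\mu_i\mid\mathcal Y_i)\big]+N^{\epsilon_0}}\longrightarrow0 .$$

**Theorem 5.5.** *Suppose that Assumptions 2.1 and 5.4 hold. Let $N\ge8$, $r=\sqrt{2\log N}$, and $A=C_0\bar\ell\,\Omega^2$.*

*(i) For every dictionary of functions $F_j(\mathcal Y_i)$,*

$$\mathrm{Reg}_N\le\inf_j\Big\{N\,\mathbb E\big[(F_j-F^*)^2\big]+6A\log\frac1{w_j}\Big\}+A(1+3k_x)+(2A+44)\,\mathbb E[\Gamma].$$

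*(ii) There is a dictionary, depending only on $N$ and the dimensions of the model, such that the following holds for every fixed distribution with $\mathbb E[\Gamma]\le N^{o(1)}$. The regret is $o(N)$. If $\lambda_i$ is an affine function of $H_i$, the regret is $O\big(\kappa_N(\log N+\mathbb E[\Gamma])\big)$. Hence the forecast is $\epsilon_0$-ratio optimal for every $\epsilon_0>0$ whenever $\mathbb E[\mathbb V(\mu_i\mid\mathcal Y_i)]>0$ or $\lambda_i$ is affine in $H_i$.*

By the Cauchy–Schwarz inequality, the condition on $\Gamma$ holds if the regressors have fourth moments and $\mathbb E|\sqrt N(\hat\theta-\theta)|^4\le N^{o(1)}$, which is what LMS assume of their estimator. The affine case includes homogeneous coefficients, for which LMS obtain their accelerated rate.

Part (i) replaces the dimension of $H_i$ by the complexity of the predictor. Regression trees with $Q$ leaves, whose thresholds and values lie on a grid of polynomial size, have $\log M=O(Q\log(N(T+k_h)))$. The number of covariates then enters only through its logarithm. Likewise, suppose that for each $\eta>0$ a known set of $\exp(O(\eta^{-a}))$ functions approximates $F^*$ to within $\eta$ in $L^2$, with $a>0$, and that $\mathbb E[\Gamma]\le N^{o(1)}$. Optimizing over $\eta$ gives a regret per unit of order $(\kappa_N/N)^{2/(2+a)}$. This is the usual nonparametric regression rate for a sample of $N/\kappa_N$ observed outcomes.

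## 6 Conclusion

In a Gaussian dynamic panel, arbitrary unit-level predictors can be compared and combined before any outcome is observed. The total cost relative to the best of $M$ candidates is of order $\log M\log n(\log\log n)^2$, apart from the estimation of common coefficients, and this order is minimax in the basic model. A model for the correlated random effects distribution remains useful as a source of candidates, but the guarantee does not depend on its being correct.

The proofs use normality of the shocks and quadratic loss. We have not optimized the constants or examined the forecast numerically.

## Appendix A: Derivations and Proofs

Throughout, $Z$ and $Z'$ are independent standard normal variables, independent of $\zeta$. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $\mathrm i=\sqrt{-1}$. The positive constants $c$ and $C$ may change from line to line. They are absolute, except in Section A.2, where they may depend on $\bar\sigma$.

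### A.1 Proofs for Section 4

**Proof of Lemma 4.1.**

*Step 1: The weights.* The function $\chi(u)$ is a constant multiple of $\int e^{\mathrm iuz}e^{-\cosh z}dz$. For real $x$ and $|y|\le1$, we have $|e^{-\cosh(x+\mathrm iy)}|\le e^{-\cos(1)\cosh x}$. We may therefore move the contour to $\operatorname{Im}z=\operatorname{sgn}u$, which gives $|\chi(u)|\le Ce^{-|u|}$. Also $|\chi|\le1$ and $\sum_{m\in\mathbb Z}(2m+1)^{-2}=\pi^2/4$. Hence

$$\sum_m|a_m|\le\Omega,\qquad\sum_m|a_m|e^{r|u_m|}\le C\Omega.\tag{A.1}$$

The first bound gives $|Dg|\le\Omega B$.

*Step 2: The second moment.* Since $\sigma\ge1$, Chernoff's bound gives

$$\mathbb P(|\varepsilon+u|>r\sigma)\le2\delta e^{r|u|}.\tag{A.2}$$

For $|y|\le r\sigma$ we have $\phi_\sigma(y-u)\le e^{r|u|}\phi_\sigma(y)$. It follows that

$$\mathbb E[g(\varepsilon+u)^2]\le e^{r|u|}\big(\mathbb E[g(\varepsilon)^2]+2B^2\delta\big).$$

By the Cauchy–Schwarz inequality, $(Dg(\varepsilon))^2\le\Omega\sum_m|a_m|g(\varepsilon+u_m)^2$. Taking expectations and using (A.1) proves (6).

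*Step 3: The Fourier multiplier.* Let $\Lambda$ be the triangle wave of period $4\Omega$ with $\Lambda(\omega)=\omega$ on $[-\Omega,\Omega]$. Its Fourier series is

$$\Lambda(\omega)=\frac{8\Omega}{\pi^2}\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^2}\sin(\omega u_m).$$

Because $\zeta$ is symmetric, $\mathbb E[\sin((\omega+r\zeta)u)]=\chi(ru)\sin(\omega u)$. Pairing the indices $m$ and $-1-m$ in (4) yields

$$\sum_ma_me^{\mathrm i\omega u_m}=\mathrm i\,\mathbb E[\Lambda(\omega+r\zeta)].$$

The function $\Lambda$ is 1-Lipschitz, so $|\Lambda(x)-x|\le2(|x|-\Omega)_+$. Put $z_0=\log(2r^2)$, so that $\Omega=r+rz_0$. For $x\ge0$,

$$\cosh(z_0+x)\ge\cosh z_0+\cosh x-1\ge r^2+\cosh x-1,$$

and hence $\mathbb E(|\zeta|-z_0)_+\le Ce^{-r^2}$. Using $\mathbb E[\zeta]=0$, we obtain

$$\big|\mathbb E[\Lambda(\omega+r\zeta)]-\omega\big|\le2(|\omega|-r)_++2r\,\mathbb E(|\zeta|-z_0)_+\le2(|\omega|-r)_++C\delta.\tag{A.3}$$

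*Step 4: The bias.* The difference in (5) equals $\int g(y)\beta(y)\,dy$, where

$$\beta(y)=\sum_ma_m\phi_\sigma(y-u_m)+\phi_\sigma'(y)=\frac{\mathrm i}{2\pi}\int e^{-\mathrm i\omega y}\big(\mathbb E[\Lambda(\omega+r\zeta)]-\omega\big)e^{-\sigma^2\omega^2/2}\,d\omega .$$

By (A.3) and $\sigma\ge1$,

$$\sup_y|\beta(y)|\le\frac C\sigma\big(\mathbb E(|Z|-r)_++\delta\big)\le\frac{C\delta}\sigma .$$

The integral of $|\beta|$ over $|y|\le r\sigma$ is therefore at most $Cr\delta$. By (A.1) and (A.2), the integral over $|y|>r\sigma$ is at most $C\Omega\delta+2\phi_\sigma(r\sigma)\le C\Omega\delta$. This proves (5). $\blacksquare$

**Proof of Lemma 4.2.** Write $e=\sigma\sqrt x\,\omega$, where $x\sim\chi_k^2$ is independent of the direction $\omega$. Condition on $\omega$ and put $\tilde h(u)=h(\sigma\sqrt u\,\omega)$. The substitution $u=s^2x$ gives

$$\mathcal Kh(e)=\frac{\sigma^2}2\int_0^x\tilde h(u)\,(u/x)^{k/2-1}\,du .$$

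Let $p_k$ be the $\chi_k^2$ density. Then

$$(u/x)^{k/2-1}p_k(x)=p_k(u)\,e^{-(x-u)/2}.\tag{A.4}$$

Integrating first over $x>u$ proves the identity for the mean.

For the moment bound, put $a=4(q-1)$. Hölder's inequality gives

$$|\mathcal Kh(e)|^q\le\Big(\frac{\sigma^2}2\Big)^q\left[\int_0^x|\tilde h(u)|^qe^{(x-u)/4}(u/x)^{k/2-1}du\right]\left[\int_0^xe^{-(x-u)/a}(u/x)^{k/2-1}du\right]^{q-1}.$$

In the second bracket, use $(u/x)^{k/2-1}\le(x/u)^{1/2}$ and split the range at $x/2$. This bounds the bracket by $\sqrt2\,xe^{-x/(2a)}+\sqrt2\,a\le3a$. By (A.4), the first bracket has expectation $4\,\mathbb E|h(e)|^q$. The claim follows from $4(12(q-1))^{q-1}\le(12q)^q$. $\blacksquare$

### A.2 Proofs for Section 5.1

We begin with a bound for a single unit, whose index we omit.

**Lemma A.1.** *Let $y\sim N(W\lambda,\sigma^2I_T)$ with $1\le\sigma\le\bar\sigma$. Put $\varepsilon=v'(y-W\lambda)$ and $\gamma=(|\varepsilon|-\bar\sigma r)_+$. For a measurable $g$ with $|g|\le B=2\bar\sigma r$, define*

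$$\xi(g)=2\big(\varepsilon g(y)-\mathcal Sg(y)\big)-\frac{g(y)^2}{20}+4\gamma^2 .$$

*There is a constant $C_0$, depending only on $\bar\sigma$, such that $\mathbb E[e^{s\xi(g)}]\le e^\delta$ for $0\le s\le1/(C_0\Omega^2)$.*

**Proof.** Let $G=\mathbb E[g(y)^2]+B^2\delta$, and write $Dg(y)=\sum_ma_mg(y+u_mv)$. The variable $\varepsilon$ is independent of the component of $y$ orthogonal to $v$. Conditioning on that component, Lemma 4.1 gives

$$\big|\sigma^2\mathbb E[Dg]-\mathbb E[\varepsilon g]\big|\le C\Omega B\delta,\qquad\mathbb E|Dg|^q\le C(\Omega B)^{q-2}\Omega^2G\quad(q\ge2).$$

The residual $e$ is independent of $y-e$. Conditioning on $y-e$, Lemma 4.2 gives

$$\mathbb E[\mathcal Sg]=\sigma^2\mathbb E[Dg],\qquad\mathbb E|\mathcal Sg|^q\le(6\sigma^2q)^q\,\mathbb E|Dg|^q .$$

Moreover, $\mathbb P(\gamma>\bar\sigma x)\le\mathbb P(|Z|>r+x)\le\delta e^{-x^2/2}$ for $x\ge0$. Thus $\mathbb E[\gamma^q]+\mathbb E[\gamma^{2q}]\le(Cq)^q\delta$ for integers $q\ge1$.

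Now $|\varepsilon g|\le\bar\sigma r|g|+B\gamma$ and $1\le B\le2\bar\sigma\Omega$. For integers $q\ge2$, each of the variables $\mathcal Sg$, $\bar\sigma rg$, $B\gamma$, $g^2$, and $\gamma^2$ therefore has $q$th absolute moment at most $(Cq)^q\Omega^{2q-2}G$. Since $q^q\le e^qq!$, there is a $C_1\ge1$ such that

$$\mathbb E[\xi]\le-\frac G{20}+C_1\Omega^2\delta,\qquad\mathbb E|\xi|^q\le q!\,C_1^q\,\Omega^{2q-2}G .$$

Take $C_0=40C_1^2$. Expanding the exponential and summing the geometric series gives

$$\mathbb E[e^{s\xi}]\le1-\frac{sG}{20}+sC_1\Omega^2\delta+2s^2C_1^2\Omega^2G\le1+\delta.\qquad\blacksquare$$

**Proof of Theorem 5.1.** Steps 1 and 2 are deterministic.

*Step 1: The selection rule.* Fix $j$ and put $g=\hat b-b_j$. By (8),

$$K_{j_1}\le K_j,\qquad K_{j_2}-\tfrac14\|b_{j_2}-b_{j_1}\|^2\le K_j-\tfrac14\|b_j-b_{j_1}\|^2 .$$

Since $\mathcal S_i$ is linear, $J(\hat b)=\frac12(J(b_{j_1})+J(b_{j_2}))-\frac14\|b_{j_2}-b_{j_1}\|^2$. Averaging the two inequalities gives

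$$J(\hat b)+2A\log\frac1{w_{j_1}w_{j_2}}\le K_j-\tfrac18\big(\|b_j-b_{j_1}\|^2+\|b_{j_2}-b_{j_1}\|^2\big).$$

Because $g=(b_{j_1}-b_j)+\frac12(b_{j_2}-b_{j_1})$, the sum in parentheses is at least $\frac45\|g\|^2$. Hence

$$J(\hat b)-J(b_j)\le4A\log\frac1{w_j}-2A\log\frac1{w_{j_1}w_{j_2}}-\frac{\|g\|^2}{10}.\tag{A.5}$$

*Step 2: From the criterion to the loss.* Define

$$\varepsilon_i=v_i'\big(\tilde y_i(\hat\theta)-W_i\lambda_i\big),\qquad\gamma_i=(|\varepsilon_i|-\bar\sigma r)_+,\qquad d_i=\ell_i^{-1/2}(\hat\theta-\theta)'X_{iT}.$$

Use the inner product $\langle a,b\rangle=\sum_i\ell_ia_ib_i$. The forecast with correction $b$ has loss $L(b)=\|b+\varepsilon+d\|^2$. Therefore

$$L(\hat b)-L(b_j)=J(\hat b)-J(b_j)+2\sum_i\ell_i(\varepsilon_ig-\mathcal S_ig)+2\langle g,d\rangle,\tag{A.6}$$

and $2\langle g,d\rangle\le\|g\|^2/40+40\|d\|^2$.

Next we account for the truncation. Let $x$ be the projection of a number $x^\circ$ on an interval $I$. For every real $z$ we have $(x-x^\circ)(x-z)\le|x-x^\circ|\operatorname{dist}(z,I)$, and so

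$$(x-z)^2-(x^\circ-z)^2\le-\tfrac12(x-x^\circ)^2+2\operatorname{dist}(z,I)^2 .$$

Apply this with $I=[-\bar\sigma r,\bar\sigma r]$ and $z=-(\varepsilon_i+d_i)$. Then

$$L(b_j)-L(\widehat Y^j)\le-\tfrac12\|b_j-b_j^\circ\|^2+4\|\gamma\|^2+4\|d\|^2 .\tag{A.7}$$

Finally, $\Delta_j\le2\|g\|^2+2\|b_j-b_j^\circ\|^2$. Combining this with (A.5)–(A.7) yields

$$L(\widehat Y)-L(\widehat Y^j)+\frac{\Delta_j}{80}-6A\log\frac1{w_j}\le2A\log(w_jw_{j_1}w_{j_2})+44\|d\|^2+\sum_i\ell_i\,\xi_i(g),\tag{A.8}$$

where $\xi_i$ is the variable of Lemma A.1 for unit $i$, evaluated at $\tilde y_i(\hat\theta)$.

*Step 3: A change of measure.* Fix a grid point $\vartheta$ and indices $j,j',j''$. Let $\Xi=\Xi(\vartheta,j,j',j'')$ be the value of $A^{-1}\sum_i\ell_i\xi_i(g)$ when $\hat\theta$ is replaced by $\vartheta$ throughout and $g=(b_{j'}+b_{j''})/2-b_j$. Put

$$\eta_{it}=\frac{(\vartheta-\theta)'X_{it-1}}{\sigma_i},\qquad S=\sum_i\sum_{t=1}^T\eta_{it}V_{it},\qquad Q(\vartheta)=\sum_i\sum_{t=1}^T\eta_{it}^2 .$$

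The $\eta_{it}$ are $\mathcal F_{t-1}$-measurable. Successive conditioning shows that $\mathbb E[e^{\pm S-Q/2}]=1$. Let $\mathbb P_\vartheta$ have density $e^{S-Q/2}$ with respect to $\mathbb P$. Under $\mathbb P_\vartheta$ and given $\mathcal F_{t-1}$, the vector $(V_{it}-\eta_{it})_{i\le N}$ is standard normal for each $t\le T$.

The $t$th entry of $\tilde y_i(\vartheta)-W_i\lambda_i$ is $\sigma_i(V_{it}-\eta_{it})$. Thus, under $\mathbb P_\vartheta$ and given $\mathcal F_0$, the paths $\tilde y_i(\vartheta)$ are independent with distributions $N(W_i\lambda_i,\sigma_i^2I_T)$. Lemma A.1 with $s=\ell_i/A$ gives $\mathbb E_\vartheta[e^\Xi]\le e^{N\delta}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{(\Xi-Q)/2}\big]\le\Big(\mathbb E\big[e^{\Xi+S-Q/2}\big]\Big)^{1/2}\Big(\mathbb E\big[e^{-S-Q/2}\big]\Big)^{1/2}\le e^{N\delta/2}.\tag{A.9}$$

*Step 4: Summation.* Since $\sigma_i\ge1$,

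$$(2A+44)\Gamma\ge44\|d\|^2+AQ(\hat\theta)+2AN|\hat\theta-\theta|^2 .$$

Divide (A.8) by $2A$ and exponentiate. Bounding the term at the realized $(\hat\theta,j,j_1,j_2)$ by the sum over all possible values gives

$$e^{\mathcal E/(2A)}\le e^{-(N\delta+3k_x)/2}\sum_\vartheta\sum_{j,j',j''}e^{-N|\vartheta-\theta|^2}\,w_jw_{j'}w_{j''}\,e^{(\Xi(\vartheta,j,j',j'')-Q(\vartheta))/2}.$$

Take expectations and apply (A.9). The weights sum to at most one, and

$$\sum_\vartheta e^{-N|\vartheta-\theta|^2}\le(1+\sqrt\pi)^{k_x}\le e^{3k_x/2}.$$

This proves the theorem. If $\theta$ is known, only $\vartheta=\theta$ occurs, and $d$ and $Q$ vanish. $\blacksquare$

**Proof of Corollary 5.2.** Take $w_j=1/M$ and $A=C_0\bar\ell\,\Omega^2$. The choice of $r$ gives $r\ge2$, $N\delta=N/n\le\log M$, and $\Omega^2\le C\kappa_n$. The first claim follows from $\mathbb E[\mathcal E]\le0$.

For the second, write

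$$L^+(\widehat Y)-L^+(\widehat Y^j)=L(\widehat Y)-L(\widehat Y^j)+S_j,\qquad S_j=-2\sum_i\sigma_iV_{iT+1}(\widehat Y_i-\widehat Y_i^{\,j}).$$

Given $\mathcal F_T$, the variable $S_j$ is centered normal with variance at most $4\bar\sigma^2\Delta_j$. Hence

$$\mathbb E\left[\exp\left(\frac{S_j-\Delta_j/80}{160\bar\sigma^2}\right)\right]\le1 .$$

With probability at least $1-e^{-x}$, we therefore have $S_j\le\Delta_j/80+160\bar\sigma^2(\log M+x)$ for all $j$. Intersecting this event with $\{\mathcal E\le2Ax\}$ completes the proof. $\blacksquare$

### A.3 Proofs for Section 5.2

Let $\nu(dz)=dz/(\pi\cosh z)$. We first construct a polynomial whose derivative is large in $L^2(\nu)$.

**Lemma A.2.** *For each integer $K\ge2$ there is a real odd polynomial $\psi$ such that*

$$\int\psi^2d\nu=1,\qquad\int(\psi')^2d\nu\ge c\log^2K,\qquad|\psi(z)|+|\psi'(z)|\le e^{CK+|z|/6}\quad(z\in\mathbb C).$$

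**Proof.** Define the Meixner–Pollaczek polynomials $P_m$ by

$$\Psi(z,s)=(1+s^2)^{-1/2}\exp\Big(\frac{2z}\pi\arctan s\Big)=\sum_{m\ge0}P_m(z)s^m .$$

The polynomial $P_m$ has the parity of $m$. For $|a|<1$ we have $\int e^{az}\nu(dz)=1/\cos(\pi a/2)$. It follows that $\int\Psi(z,s)\Psi(z,s')\,\nu(dz)=1/(1-ss')$ for small $s$ and $s'$, so the $P_m$ are orthonormal in $L^2(\nu)$. Differentiating $\Psi$ in $z$ and expanding the arctangent gives

$$P_{2a+1}'=\frac2\pi\sum_{b=0}^a\frac{(-1)^{a-b}}{2(a-b)+1}P_{2b}.$$

Set $\psi=K^{-1/2}\sum_{a=0}^{K-1}(-1)^aP_{2a+1}$. Then $\int\psi^2d\nu=1$ and

$$\psi'=\frac2{\pi\sqrt K}\sum_{b=0}^{K-1}(-1)^b\Bigg(\sum_{m=0}^{K-1-b}\frac1{2m+1}\Bigg)P_{2b}.$$

For $b\le K/2$ the inner sum is at least $c\log K$, which proves the second claim.

On the circle $|s|=1/4$ we have $\frac2\pi|\arctan s|\le\frac2\pi\operatorname{artanh}\frac14<\frac16$. Cauchy's estimate gives $|P_m(z)|\le2\cdot4^me^{|z|/6}$. The last claim follows from the expansions of $\psi$ and $\psi'$. $\blacksquare$

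**Lemma A.3.** *For every sufficiently small $\eta>0$ there are distributions $G_+$ and $G_-$, with all moments finite, such that the densities $p_\pm=G_\pm*\phi$ satisfy $\int(\sqrt{p_+}-\sqrt{p_-})^2\le\eta$ and*

$$\mathcal D=\int\Big(\frac{p_+'}{p_+}-\frac{p_-'}{p_-}\Big)^2\min\{p_+,p_-\}\ \ge\ c\,\eta\,\log\frac1\eta\,\Big(\log\log\frac1\eta\Big)^2 .$$

**Proof.** Let $R$ be large, take $\psi$ from Lemma A.2 with $K=\lfloor R\rfloor$, and put $h(x)=e^{-x^2/4}\psi(Rx)$.

*Step 1: The function $h$ is a signed normal mixture.* Define $u(y)=\mathbb E[h(y+\mathrm iZ)]$. This function is real and odd. By Lemma A.2,

$$|h(y+\mathrm iz)|\,\phi(z)\le e^{CK}\,e^{-y^2/4+R|y|/6}\,e^{-z^2/4+R|z|/6}.$$

Hence $u$ has Gaussian tails, and $\|u\|_1\le Ce^{CK+R^2/18}\le e^{R^2}$ for large $R$. The distribution of $Z'+\mathrm iZ$ is rotation invariant and $h$ is entire. The mean value property therefore gives

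$$(u*\phi)(x)=\mathbb E[h(x+Z'+\mathrm iZ)]=h(x).$$

*Step 2: The two distributions.* Let $\tau=e^{-2R^2}$ and $\alpha=\tau\|u\|_1\le e^{-R^2}$. Let $G_\pm$ have atoms of mass $(1-\alpha)/2$ at $-R$ and $R$, together with the density $\tau(|u|\pm u)$. These are probability distributions because $\int u=0$. Put

$$p_0(x)=\tfrac12\big(\phi(x-R)+\phi(x+R)\big)=\phi(x)e^{-R^2/2}\cosh(Rx),\qquad\bar p=(1-\alpha)p_0+\tau|u|*\phi .$$

Then $p_\pm=\bar p\pm\tau h\ge p_0/2$. For every nonnegative function $F$, a change of variables gives

$$\tau^2\int\frac{e^{-x^2/2}F(Rx)}{p_0(x)}\,dx=\eta_R\int F\,d\nu,\qquad\eta_R=\frac{\pi\sqrt{2\pi}}R\,e^{-7R^2/2}.\tag{A.10}$$

Consequently,

$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\tau^2\int\frac{h^2}{p_0}=2\eta_R .$$

*Step 3: The Tweedie corrections.* On $|x|\le R$ we have $p_0\ge\phi(R)/2$ and $|p_0'|\le2Rp_0$. The function $\tau|u|*\phi$, its derivative, and $\tau h$ are all bounded in absolute value by $\alpha=o(\phi(R))$. Uniformly on this interval, $\bar p$ and $p_\pm$ therefore equal $(1+o(1))p_0$, and $|\bar p'|\le3R\bar p$ for large $R$.

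Since $h'(x)=e^{-x^2/4}\big(R\psi'(Rx)-x\psi(Rx)/2\big)$, it follows that on $|x|\le R$,

$$\Big|\frac{p_+'}{p_+}-\frac{p_-'}{p_-}\Big|=\frac{2\tau|h'\bar p-h\bar p'|}{p_+p_-}\ge\frac{\tau Re^{-x^2/4}}{p_0}\big(|\psi'(Rx)|-4|\psi(Rx)|\big)_+ .$$

Use (A.10) and the inequality $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$. This gives

$$\mathcal D\ge\tfrac12\eta_RR^2\left(\tfrac12\int_{|z|\le R^2}(\psi')^2d\nu-16\right).$$

By Lemma A.2, the integral of $(\psi')^2$ over $|z|>R^2$ is at most $Ce^{CK-2R^2/3}=o(1)$. Thus $\mathcal D\ge c\,\eta_RR^2\log^2R$ for large $R$. Choose $R$ so that $2\eta_R=\eta$. Then $R^2$ is of order $\log(1/\eta)$, and the lemma follows. $\blacksquare$

**Proof of Theorem 5.3.** The upper bound is Corollary 5.2 with known $\theta$, $\bar\sigma=1$, and $\bar\ell=1/T$.

For the lower bound we use Assouad's method. Let $d=\lfloor\log_2M\rfloor$, and take $G_\pm$ from Lemma A.3 with $\eta=d/N$. For $s\in\{+,-\}^d$, let $Y_{i0}$ be uniform on $\{1,\dots,d\}$, and let $\sqrt T\lambda_i$ have distribution $G_{s_h}$ given $Y_{i0}=h$.

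The data of unit $i$ are equivalent to $(Y_{i0},x_i,e_i)$, where $x_i=v_i'\tilde y_i(\rho)$. Given $Y_{i0}=h$, the statistic $x_i$ has density $p_{s_h}$. The residual $e_i$ is independent of $(\lambda_i,Y_{i0},x_i)$, and its distribution does not depend on $s$. By Tweedie's formula, the oracle forecast on $\{Y_{i0}=h\}$ is

$$\widehat Y_i^{\,s}=\rho Y_{iT}+T^{-1/2}\Big(x_i+\frac{p_{s_h}'(x_i)}{p_{s_h}(x_i)}\Big).$$

Take these $2^d\le M$ forecasts as the candidates, repeating one if necessary. For any forecast $\widetilde Y$,

$$\mathbb E_s\Big[L(\widetilde Y)-\min_{s'}L(\widehat Y^{s'})\Big]\ge\mathbb E_s\big[L(\widetilde Y)-L(\widehat Y^s)\big]=\sum_i\mathbb E_s\big[(\widetilde Y_i-\widehat Y_i^{\,s})^2\big].\tag{A.11}$$

Fix $i$, $h$, and all signs other than $s_h$. Let $\mathbb Q_\pm$ be the two distributions of the data on the other $N-1$ units. Their Hellinger affinity is at least $(1-\eta/(2d))^{N-1}\ge1/2$. The overlap $\int\min\{d\mathbb Q_+,d\mathbb Q_-\}$ is at least half the squared affinity, and hence at least $1/8$.

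For all real $a,b,z$ we have $(z-a)^2+(z-b)^2\ge(a-b)^2/2$. Bounding each joint density below by the product of the two minima gives

$$\sum_{s_h=\pm}\mathbb E_s\Big[(\widetilde Y_i-\widehat Y_i^{\,s})^2\,\mathbb I\{Y_{i0}=h\}\Big]\ge\frac1d\cdot\frac{\mathcal D}{2T}\cdot\frac18 .$$

Sum over $h$ and $i$ and average over $s$. The average of (A.11) is then at least $N\mathcal D/(32T)$. Since $d$ is of order $\log M$ and $1/\eta$ is of order $n$, Lemma A.3 completes the proof. $\blacksquare$

### A.4 Proofs for Section 5.3

**Proof of Theorem 5.5.** (i) Each $F_j(\mathcal Y_i)$ is a candidate by the discussion after Definition 3.1. Because $F^*$ is a conditional expectation,

$$\mathbb E[L(F_j)]-\mathbb E[L(F^*)]=N\,\mathbb E\big[(F_j-F^*)^2\big].$$

The claim now follows from $\mathbb E[\mathcal E]\le0$ and $N\delta=1$.

(ii) The dictionary has two parts. The first lists all finite rational combinations of indicators of dyadic cubes in $\mathbb R^{T+k_h}$, and gives the $j$th of them weight $2^{-j-1}$, $j\ge1$. These functions are dense in $L^2$ of every Borel probability measure.

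The second part consists of the linear forecasts $N^{-1/2}z'U_i$ for $z\in\mathbb Z^a$, where $a$ is the dimension of $U_i$. They receive the weights

$$\tfrac12\,3^{-a}\prod_{m=1}^a(1+|z_m|)^{-2}.$$

The weights in each part sum to at most $1/2$.

Fix $\eta>0$ and choose $F_j$ in the first part with $\mathbb E[(F_j-F^*)^2]\le\eta$. Its weight does not depend on $N$, and $A=O(\kappa_N)$. Part (i) gives $\mathrm{Reg}_N\le N\eta+N^{o(1)}$. As $\eta$ is arbitrary, $\mathrm{Reg}_N=o(N)$.

If $\lambda_i$ is affine in $H_i$, then $F^*=\mu_i=\beta'U_i$ for some fixed $\beta$. Let $z$ be a nearest integer vector to $\sqrt N\beta$. The corresponding forecast satisfies $N\,\mathbb E[(F_j-F^*)^2]\le a\,\mathbb E|U_i|^2$ and $\log(1/w_j)=O(\log N)$. Part (i) gives the stated rate, which is $o(N^{\epsilon_0})$ for every $\epsilon_0>0$.

Finally, the regret is nonnegative, because the units are independent and $F^*(\mathcal Y_i)$ is therefore the conditional mean of $\mu_i$ given the whole panel. Ratio optimality follows in both cases. $\blacksquare$
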